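# SHORT PROOFS OF STATIONARITY AND DESCENT FOR PRECONDITIONED SHARPNESS-AWARE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preconditioned sharpness-aware minimization (PSAM) uses one matrix to shape both its perturbation and its update. Its analysis by Anonymous (2027) rests on two theorems: a stochastic stationarity bound and a descent property under quasiconvexity. We give simpler proofs of both. The stationarity bound follows, with the same assumptions and constants, from expanding one square before taking expectations. The descent property follows from applying the definition of quasiconvexity once, to a slightly tilted segment. This argument covers SAM and PSAM together and replaces smoothness by differentiability.

## 1 INTRODUCTION

Sharpness-aware minimization (SAM) (Foret et al., 2021) updates its parameters with a gradient evaluated at a perturbed point. Its preconditioned version, PSAM (Singh et al., 2025), takes a mini-batch loss $f_B$, its gradient $g_t=\nabla f_B(x_t)$, a radius $\rho>0$, and a symmetric matrix $P_t\succ0$, and sets

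$$\epsilon_t=\rho\frac{P_t^{-1}g_t}{\|P_t^{-1}g_t\|_2},\qquad g_t^+=\nabla f_B(x_t+\epsilon_t),\qquad x_{t+1}=x_t-\eta_tP_t^{-1}g_t^+. \tag{1}$$

Standard SAM is the case $P_t=I$.

Anonymous (2027) prove two theorems about this iteration. Their Theorem 5.5 bounds the average squared gradient norm through a chain of Cauchy–Schwarz, Jensen, and Young inequalities. Their Theorem 5.9, which underlies their account of large radii, shows that SAM descends on quasiconvex losses. Its proof uses a first-order characterization twice, a supporting hyperplane, and a smoothness estimate. A change of coordinates then extends it to PSAM (their Corollary 5.10). How much of this machinery is needed?

Our contributions are the following:

- We prove the stationarity bound from the nonnegativity of a single square, in place of four inequalities (Theorem 4.4).
- We prove the descent property for every $P_t\succ0$ with a single use of quasiconvexity and no auxiliary lemma. The loss need only be differentiable (Theorem 4.6).

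## 2 RELATED WORK

**Stationarity with inexact gradients.** Si & Yun (2023) prove stationarity bounds for SAM at a constant radius. The shortest earlier route we know treats the method as biased SGD (Ajalloeian & Stich, 2020; see Surendran et al., 2024, for adaptive steps). Adapted to PSAM, it forms the conditional bias of $g_t^+$, completes a square in that bias, and bounds the bias by Jensen's inequality. Adly & Le (2026, Lemma 1) use the corresponding square for deterministic SAM. We borrow this standard device but apply it to each realization, so the bias is never formed or estimated.

**Gradients of quasiconvex functions.** The gradient alignment behind the descent property is classical in substance. The argument going back to Arrow & Enthoven (1961), also associated with Crouzeix & Ferland (1982), moves a point slightly to make a first-order inequality strict. Applied to SAM, it needs two segments. One shows that the perturbation raises the loss, and the other makes the alignment strict. Alternatively, one can first establish quasimonotonicity of the gradient (Karamardian & Schaible, 1990; see also Bao & Nam, 2025, Theorem 2.1), and then move an endpoint using continuity of the gradient, as Hadjisavvas & Schaible (1996) do for quasimonotone operators. The idea of moving an endpoint comes from this literature. We move it at the outset, so that one segment and the definition suffice.

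## 3 PRELIMINARIES

Let $f:\mathbb{R}^n\to\mathbb{R}$ be the training objective, and let $x_0$ be a fixed initial point.

**Preconditioned norm.** We write

$$\langle u,v\rangle_t=u^\top P_t^{-1}v,\qquad \|u\|_{(t)}=\|P_t^{-1/2}u\|_2,\qquad \widetilde\rho_t=\rho\frac{\|P_t^{-1/2}g_t\|_2}{\|P_t^{-1}g_t\|_2}. \tag{2}$$

Here $\widetilde\rho_t$ is the effective radius. If $g_t=0$, we set $\epsilon_t=0$ and $\widetilde\rho_t=0$. Inner products without a subscript are Euclidean.

**Smoothness.** A function is $L$-smooth if its gradient is $L$-Lipschitz. Integrating the gradient along a segment gives the usual bound

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|_2^2. \tag{3}$$

**Quasiconvexity.** A function $\phi$ is quasiconvex on a convex set if $\phi((1-\lambda)y+\lambda z)\le\max\{\phi(y),\phi(z)\}$ for all $y,z$ in the set and all $\lambda\in[0,1]$. In words, its maximum on every segment is attained at an endpoint.

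## 4 THEORY IN THE ORIGINAL COORDINATES

Each theorem is followed by its complete proof. The two subsections are independent.

### 4.1 STATIONARITY

The hypotheses are Assumptions 5.1–5.3 of Anonymous (2027). We write $\mathbb{E}_t=\mathbb{E}[\,\cdot\mid x_t,P_t]$.

**Assumption 4.1** (Objective). *The gradient of $f$ is $L$-Lipschitz, and $f\ge f_\star$ for some real $f_\star$.*

**Assumption 4.2** (Gradient change). *For some constant $\widetilde L>0$, almost surely $\|g_t^+-g_t\|_{(t)}\le\widetilde L\widetilde\rho_t$ at every step.*

**Assumption 4.3** (Oracle). *Every step satisfies $\mathbb{E}_t[g_t]=\nabla f(x_t)$ and $\mathbb{E}_t\big[\|P_t^{-1}g_t^+\|_2^2\big]\le G^2$.*

**Theorem 4.4** (Stationarity; Anonymous, 2027, Theorem 5.5). *Let Assumptions 4.1–4.3 hold, and put $\Delta=f(x_0)-f_\star$. For every $T\ge1$ and every constant step size $\eta>0$, the iterates of equation 1 satisfy*

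$$\frac1T\sum_{t=0}^{T-1}\mathbb{E}\Big[\|P_t^{-1/2}\nabla f(x_t)\|_2^2\Big]\le\frac{2\Delta}{\eta T}+\frac{\widetilde L^2}{T}\sum_{t=0}^{T-1}\mathbb{E}\big[\widetilde\rho_t^{\,2}\big]+L\eta G^2. \tag{4}$$

*Proof.* Let $h=\nabla f(x_t)$. Expanding $\|h+(g_t^+-g_t)\|_{(t)}^2\ge0$ gives the first line below. Equation 3 and Assumption 4.2 give the second:

$$\begin{aligned}
2\langle h,g_t\rangle_t-\|h\|_{(t)}^2
&\le 2\langle h,g_t^+\rangle_t+\|g_t^+-g_t\|_{(t)}^2\\
&\le \frac2\eta\big(f(x_t)-f(x_{t+1})\big)+L\eta\|P_t^{-1}g_t^+\|_2^2+\widetilde L^2\widetilde\rho_t^{\,2}.
\end{aligned}\tag{5}$$

Under $\mathbb{E}_t$, Assumption 4.3 turns the left side into $\|h\|_{(t)}^2$ and bounds the middle term of the last line by $L\eta G^2$. Take total expectations and average over $t$. The function values telescope, and $f(x_T)\ge f_\star$ gives equation 4. □

The telescoped expectations are finite, since the increments of $x_t$ are square-integrable and $f$ lies between $f_\star$ and a quadratic.

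**Why this square.** Expanding the more familiar $\|g_t^+-h\|_{(t)}^2$ would leave a mini-batch variance term with no factor of $\eta$. In equation 5, the sampling noise $g_t-h$ enters the left side linearly and averages to zero.

**Corollary 4.5** (Euclidean norm; Anonymous, 2027, Corollary 5.6). *If also $P_t\preceq d_{\max}I$ at every step and $\eta=\sqrt{2\Delta/(LG^2T)}$, then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb{E}\big[\|\nabla f(x_t)\|_2^2\big]\le d_{\max}\left(2\sqrt{\frac{2L\Delta G^2}{T}}+d_{\max}\widetilde L^2\rho^2\right). \tag{6}$$

This deduction is unchanged from theirs, and Appendix A.1 records it for completeness.

### 4.2 DESCENT PROPERTY

The next statement contains both Theorem 5.9 (take $P_t=I$) and Corollary 5.10 of Anonymous (2027), without their smoothness hypothesis.

**Theorem 4.6** (Descent for SAM and PSAM). *Consider one step of equation 1 with $g_t\ne0$ and $g_t^+\ne0$. Let $f_B$ be differentiable and quasiconvex on an open convex set $\mathcal{Q}$ containing $x_t$ and $x_t^+=x_t+\epsilon_t$. Then*

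$$g_t^\top P_t^{-1}g_t^+>0,$$

*and every small enough $\eta_t>0$ gives $x_{t+1}\in\mathcal{Q}$ and $f_B(x_{t+1})<f_B(x_t)$.*

*Proof.* Drop the index $t$, and write $\epsilon=cP^{-1}g$ with $c>0$. Since $\langle g,\epsilon\rangle>0$, there is a $\lambda\in(0,1)$ for which

$$f_B(z)<f_B\big((1-\lambda)z+\lambda x^+\big) \tag{7}$$

holds at $z=x$. By continuity, it also holds at some $z=x+sg^+\in\mathcal{Q}$ with $s>0$. This $z$ does not maximize $f_B$ on the segment $[z,x^+]$, so by quasiconvexity $x^+$ does. The derivative along the segment at $x^+$ is therefore nonnegative:

$$0\le\langle g^+,x^+-z\rangle=c\,g^\top P^{-1}g^+-s\|g^+\|_2^2. \tag{8}$$

Hence $g^\top P^{-1}g^+>0$. Equivalently, $\eta\mapsto f_B(x-\eta P^{-1}g^+)$ has negative derivative at $0$. As $\mathcal{Q}$ is open, the remaining claims follow. □

**The tilt is necessary.** Quasiconvexity along the line through $x_t$ and $x_t^+$ implies neither alignment nor descent (Appendix A.2). Any proof must therefore use quasiconvexity on at least one segment not contained in that line. The proof above uses it on one such segment and nowhere else.

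**Where the shared preconditioner enters.** The same argument gives $\langle g^+,\epsilon\rangle>0$ for any perturbation with $\langle g,\epsilon\rangle>0$, provided $x+\epsilon\in\mathcal{Q}$ and $g^+\neq0$. The choice $\epsilon\propto P^{-1}g$ makes this inequality coincide with the descent condition $g^\top P^{-1}g^+>0$. This is why no change of coordinates is needed.

## 5 CONCLUSION

Both theorems of Anonymous (2027) have direct proofs at full strength, and the second holds under a weaker hypothesis. Table 1 compares the ingredients. The underlying devices are classical. The saving is largest against the original proofs, and amounts to one step per theorem against the shortest adaptations of earlier arguments that we know.

Table 1: Ingredients of each proof. All three stationarity proofs also use equation 3 and telescoping.

| | Anonymous (2027) | Earlier arguments, adapted (Section 2) | This work |
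|---|---|---|---|
| Stationarity | Conditional bias, Cauchy–Schwarz, Jensen twice, Young | Conditional bias, one square, Jensen | One square |
| Descent | First-order characterization twice, supporting hyperplane, smoothness; for PSAM, also a coordinate change and an invariance lemma | Quasiconvexity on two segments, continuity | Quasiconvexity on one segment, continuity |

## AI USE STATEMENT

This note, including its proofs, was written by an AI system. The proofs have not been formally verified.

## A DETAILS FOR SECTION 4

### A.1 PROOF OF COROLLARY 4.5

From $P_t\preceq d_{\max}I$ we obtain $\|\nabla f(x_t)\|_2^2\le d_{\max}\|\nabla f(x_t)\|_{(t)}^2$ and $\widetilde\rho_t^{\,2}=\epsilon_t^\top P_t\epsilon_t\le d_{\max}\rho^2$. At the stated step size, $2\Delta/(\eta T)$ and $L\eta G^2$ both equal $\sqrt{2L\Delta G^2/T}$. Inserting these facts into equation 4 gives equation 6. □

### A.2 QUASICONVEXITY ALONG THE PERTURBATION IS NOT ENOUGH

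Take $P_t=I$, $\rho=1$, $x_t=(-1,0)$, and

$$f_B(u,v)=u^3+(u+1)v, \tag{9}$$

whose gradient is Lipschitz on bounded sets. Then $g_t=(3,0)$, $x_t^+=(0,0)$, and $g_t^+=(0,1)$. On the line through $x_t$ and $x_t^+$, the loss equals $u^3$, which is increasing and hence quasiconvex. Both gradients are nonzero, yet $\langle g_t,g_t^+\rangle=0$, and every step size gives

$$f_B(x_{t+1})=f_B(-1,-\eta_t)=-1=f_B(x_t).$$
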